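# Doubly Regularized REML Recovers the Rank of the Random-Effects Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubly regularized REML selects random effects by penalizing the rows of a Cholesky factor of their covariance matrix. Without adaptive weights, it often keeps effects that are absent from the true model. We ask what the rank of the estimate is. We show that it equals the true number of random effects, with no irrepresentable condition: every false effect is fitted as an exact linear combination of the true ones. The true model can therefore be read from one unweighted fit, even a fit that removes no candidate. With $n$ subjects, $q\le n^{1/3}$ candidates and a bounded number of true effects, this holds for all tuning parameters between the orders $(q/n)^{3/4}$ and $\nu^{3/2}$, where $\nu$ is the smallest nonzero eigenvalue of the true covariance matrix. Both ends are sharp, and below the lower end the rank is of order $q$. We also prove rank recovery when $q$ is nearly exponential in $n$, and locate the lower end to within a factor $\sqrt{\log n}$ for all $q=o(n/\log^2n)$.

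**Key Words:** Cholesky decomposition; irrepresentable condition; random effects selection; rank consistency; REML.

## 1 Introduction

An analyst who fits a linear mixed-effects model (LMM) must decide which coefficients vary between subjects. Wang, Song and Zhu (2010) proposed to decide this by doubly regularized restricted maximum likelihood (REML). They write the scaled covariance matrix of the random effects as $D=LL^T$ and penalize the Euclidean norms of the rows of $L$. As they observe, this penalty equals $\sum_{k\ge2}\sqrt{D_{kk}}$. In their simulations it keeps an absent random effect in up to 22% of the runs, and they add adaptive weights to obtain consistent selection.

Related work has also judged an estimate by its zero pattern. Bondell et al. (2010), Ibrahim et al. (2011) and Fan and Li (2012) used adaptive or folded concave penalties. Li et al. (2018) extended doubly regularized estimation to high dimensions. Hermann and Holzmann (2021) proved sign consistency of an adaptive lasso in random coefficient regression, for signals of larger order than $q/\sqrt n$. Chen et al. (2026) proved support recovery for a moment criterion under an irrepresentable condition.

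The closest work is that of Yoshida and Yoshida (2022). They derived limit laws for penalized estimators on a boundary in fixed dimension, and showed with a $2\times2$ covariance matrix that a bridge penalty on the diagonal need not select consistently. The scale $n^{-3/4}$ for a square-root penalty is implicit in their rates, and in Knight and Fu (2000). As for rank, Bates et al. (2015) used the rank of an unpenalized fit as a diagnostic. Bach (2008) showed that rank consistency of the trace norm requires a condition of irrepresentable type.

In this paper we determine the rank of the doubly regularized estimate, which to our knowledge has not been studied. The penalty involves only the diagonal of $D$, so it may seem unrelated to rank. However, a false effect can enter a fit in two ways. If it is a small multiple $t$ of a true effect, it changes the covariance matrix by order $t$. If it is an independent variable with standard deviation $t$, the change has order $t^2$. The penalty has order $t$ in both cases, so the second kind is much easier to exclude. We show that it is excluded completely, and we find how much regularization this takes. The main theorems are finite-sample statements about every global optimizer.

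Section 2 defines the estimator, and Section 3 gives a selection rule based on its rank. Section 4 contains the main theorems. Section 5 gives two examples in which the rank is right and the zero pattern is wrong. Section 6 discusses limitations. Proofs are collected in the Supplemental Material.

## 2 Method

### 2.1 Linear Mixed Model

We observe independent vectors
$$Y_i=X_i\beta+Z_ib_i+\epsilon_i\in\mathbb R^{m_i},\qquad b_i\sim N(0,\sigma^2D),\quad \epsilon_i\sim N(0,\sigma^2I),$$
for $i=1,\dots,n$, with $b_i$ independent of $\epsilon_i$ and $n\ge3$. The rows of $X_i$ and $Z_i$ are $x_{ij}\in\mathbb R^p$ and $z_{ij}\in\mathbb R^q$. The first column of $Z_i$ consists of ones.

Put $\Psi=\sigma^2D$, $\theta=(\beta,\sigma^2,\Psi)$ and $\Sigma_i=\sigma^2I+Z_i\Psi Z_i^T$. The true parameter is $\theta^*$. For an index set $T$ let $J_T(\Psi)=\sum_{k\in T}\sqrt{\Psi_{kk}}$, and let $J(\Psi)$ be the sum over all $k$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is Euclidean.

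### 2.2 Doubly Regularized REML Estimation

Written as a loss per subject, the criterion of Wang et al. (2010) is
$$F(\theta)=\mathcal L(\theta)+\mathcal R(\theta)+\lambda_1\|\beta\|_1+\lambda_2P(\theta),\qquad P(\theta)=\sum_{k=2}^q\sqrt{D_{kk}},\tag{1}$$
where $\mathcal L=n^{-1}\sum_if_i$,
$$f_i=\tfrac12\log|\Sigma_i|+\tfrac12(Y_i-X_i\beta)^T\Sigma_i^{-1}(Y_i-X_i\beta),\qquad \mathcal R=\frac1{2n}\log\Big|\sum_iX_i^T\Sigma_i^{-1}X_i\Big|.$$
The REML term $\mathcal R$ requires a fixed-effects design of full column rank. We also allow it to be omitted, which gives penalized maximum likelihood. Set $p_0=p$ if it is present and $p_0=0$ otherwise.

We minimize (1) over parameters with bounded fitted means and variances. For a constant $R\ge2$, let
$$\Theta=\{\theta:\ \Psi\succeq0,\ \ \sigma^2\ge1/R,\ \ |x_{ij}^T\beta|\le R,\ \ \sigma^2+z_{ij}^T\Psi z_{ij}\le R\ \text{ for all }i,j\}.$$
No constraint is placed on rank or sparsity. The link between the penalty and the rank is the following deterministic fact.

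**Lemma 1** *Let $\hat\theta$ be a local minimizer of $F$ on $\Theta$, and let $H=\nabla_\Psi(\mathcal L+\mathcal R)(\hat\theta)$. Suppose that $1\in S$, $\hat\Psi_{SS}\succ0$ and*
$$2\hat\sigma\,\|H\|_\infty\,J_{S^c}(\hat\Psi)<\lambda_2 .$$
*Then $\operatorname{rank}\hat D=|S|$.*

Removing a row of $L$ requires a gradient of order at most $\lambda_2$. In Lemma 1, only the product of the gradient and a second small quantity must be below $\lambda_2$. The lemma is a matrix relative of the lower bounds for nonzero bridge estimates in Chen, Xu and Ye (2010).

## 3 Algorithm

Lemma 1 suggests the following rule, which uses no pilot estimate or additional tuning parameter.

1. Compute a minimizer $\hat\theta$ of (1).
2. Let $\hat s=\operatorname{rank}\hat D$.
3. Select the set $\hat S$ of indices of the $\hat s$ largest diagonal entries of $\hat D$.

## 4 Asymptotic Theory

### 4.1 Main Results

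For an increment $h=(\delta,\tau,\Delta)$ of $\theta$, define
$$h_i=(X_i\delta,\ \tau I+Z_i\Delta Z_i^T),\qquad \|h\|_n^2=\frac1n\sum_i\|h_i\|^2,\qquad \rho(h)^2=\|h\|_n^2+\eta\|h\|_1^2,$$
where $\eta\ge0$ is specified below. We use the following conditions, with a constant $K\ge1$.

**A1.** The cluster sizes and the absolute entries of $X_i$ and $Z_i$ are at most $K$. Also $\|\beta^*\|_1+J(\Psi^*)\le K$, and $\theta^*$ satisfies the constraints of $\Theta$ with $R/2$ in place of $R$.

**A2.** For all $h$, $\ \|\delta\|+\|\Delta\|_F\le K\rho(h)$ and $|\tau|\le K\{\rho(h)+\|\Delta\|_*\}$.

**A3.** For all unit vectors $x$, $\ n^{-1}\sum_i\|Z_ix\|^6\le K$.

Condition A2 is an identifiability condition when $\eta=0$ and a restricted eigenvalue condition when $\eta>0$. The nuclear norm appears because many small variances together can imitate $\sigma^2$. Put
$$g=\sqrt{q/n},\qquad \gamma=\sqrt{\log(npq)/n}+p_0/n.$$
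We treat two regimes.

- **Regime I:** $q^3\le n$, $p\le Kq$, and A1–A3 hold with $\eta=0$.
- **Regime II:** $p$ and $q$ are arbitrary, and A1 and A2 hold with $\eta=\gamma$.

The conditions allow correlated covariates. Call a random design *standard*, with constant $K_0$, if:

- $m_i=m$ with $2\le m\le K_0$;
- $z_{ij}=(1,(Bu_{ij})^T)^T$, and $x_{ij}$ is a fixed subvector of $z_{ij}$;
- all entries of all $u_{ij}$ are i.i.d., symmetric, of variance one and bounded by $K_0$;
- the eigenvalues of $BB^T$ lie in $[1/K_0,K_0]$, and the absolute row sums of $B$ are at most $K_0$.

**Proposition 1** *For some $K=K(K_0)$, with probability tending to one as $n\to\infty$ uniformly in $q$, a standard design satisfies A2 with $\eta=\gamma$. If $q^3\le n$, it also satisfies A2 with $\eta=0$ and A3.*

For a set $S\ni1$, let $s=|S|$ and let $\nu$ be the smallest eigenvalue of $\Psi^*_{SS}$. Put $\lambda_*=(sq/n)^{3/4}$ in Regime I and $\lambda_*=\gamma$ in Regime II.

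**Theorem 1** *For each $\varepsilon>0$ there is $c_0=c_0(K,R,\varepsilon)>0$ such that, in either regime, the following holds with probability at least $1-\varepsilon$, simultaneously for all $S\ni 1$, $\lambda_1$ and $\lambda_2$. Suppose that $\beta^*$ has at most $Ks$ nonzero entries and*
$$\lambda_*/c_0\le\lambda_2\le c_0(\nu/s)^{3/2},\qquad J_{S^c}(\Psi^*)\le c_0\lambda_2^{1/3}.\tag{2}$$
*Suppose also that $0\le\lambda_1\le c_0\lambda_2^{2/3}/\sqrt s$ in Regime I, or $\lambda_2/K\le\lambda_1\le K\lambda_2$ in Regime II. Then $F$ attains its minimum on $\Theta$, and every minimizer satisfies*
$$\operatorname{rank}\hat D=s,\qquad \max_{k\notin S}\hat\Psi_{kk}<\lambda_2^{2/3}<\lambda_{\min}(\hat\Psi_{SS}).$$
*In particular, $\hat S=S$.*

If $S$ is the set of true random effects, the second condition in (2) is automatic. The fitted distribution then satisfies $b_{S^c}=\hat D_{S^cS}\hat D_{SS}^{-1}b_S$ exactly. More generally, the rank counts the effects with variance well above $\lambda_2^{2/3}$, provided the others are collectively well below that level.

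For bounded $s$, the range in (2) is nonempty in Regime I once $\nu$ exceeds a constant multiple of $\sqrt{q/n}$. For fixed $s$ and $\nu$, Regime II needs only $\log(pq)=o(n)$ and $p_0=o(n)$.

### 4.2 Sharpness of the Tuning Range

For bounded $s$, Theorem 1 itself shows that the upper end is sharp. Let $\Psi^*$ be diagonal, with one slope of small variance $\nu$ and the other nonzero variances fixed. Apply the theorem with that slope removed from $S$. Every admissible $\lambda_2\ge\nu^{3/2}/c_0^3$ then gives rank $s-1$.

The next theorem treats the lower end.

**Theorem 2** *Consider a standard design for which A1 holds surely. Let $\beta^*$ have at most $K$ nonzero entries and $\Psi^*$ at most $K$ nonzero rows. For each $\varepsilon>0$ there are $c_1>0$ and $q_0$, depending only on $K_0,K,R,\varepsilon$, with the following property. If $q_0\le q\le n/\log^2n$, $\ 0\le\lambda_1\le c_1\sqrt{q/n}$ and*
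$$0\le\lambda_2\le c_1\min\{(q/n)^{3/4},\,n^{-1/2}\},$$
*then with probability at least $1-\varepsilon$ every minimizer satisfies*

*(a) $\operatorname{rank}\hat D\ge c_1q$, if $q^3\le n$;*

*(b) $\operatorname{rank}\hat D\ge\lfloor c_1\sqrt{n/q}/\log n\rfloor$, if $q^3>n$.*

Thus for $q\le n^{1/3}$, the rank falls from order $q$ to exactly $s$ while $\lambda_2$ changes by a bounded factor. For $n^{1/3}<q=o(n/\log^2n)$, the rank diverges when $\lambda_1=\lambda_2=c_1n^{-1/2}$. It is correct when both equal a large multiple of $\sqrt{\log n/n}$, for fixed $\nu$ and $p_0\le\sqrt n$.

## 5 Examples

In this section $p$, $q$ and $\theta^*$ are fixed. The matrix $\Psi^*$ vanishes outside $S\times S$, where $1\in S$ and $\Psi^*_{SS}\succ0$.

**Example 1: no candidate is removed.** Near $\theta^*$, the models of rank $s$ are parametrized by $\vartheta=(\beta,\sigma^2,\Psi_{SS},\Psi_{S^cS})$. Let $I_n$ be the average Fisher information for $\vartheta$ at the truth.

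**Proposition 2** *In Regime I, let $n^{3/4}\lambda_2\to\infty$ and $\sqrt n(\lambda_1+\lambda_2)\to0$. Then*
$$\Pr(\hat S=S\text{ and }\hat D_{kk}>0\text{ for every }k)\to1,\qquad \sqrt n\,I_n^{1/2}(\hat\vartheta-\vartheta^*)\xrightarrow{d}N(0,I).$$

The estimator therefore has the limit law of an oracle that knows the rank.

**Example 2: stronger regularization does not repair the zero pattern.** We borrow a correlation structure from Zhao and Yu (2006). Take the standard design with
$$z=\big(1,\ u_1,\ u_2,\ (2u_1+2u_2+u_3)/3\big)^T,\qquad x=(u_1,u_2)^T,$$
where the $u$'s are random signs. Let $S=\{1,2,3\}$, let the two true random slopes have correlation $1/2$, and assume A1.

**Proposition 3** *If $n^{3/4}\lambda_2\to\infty$, $\lambda_2\to0$ and $\lambda_1=O(\lambda_2)$, then $\Pr(\hat S=S)\to1$, whereas $\limsup\Pr(\hat D_{44}=0)\le1/2$.*

## 6 Discussion

The unweighted penalty determines the true set of random effects under weaker conditions than its zero pattern suggests. A singular fitted covariance matrix for the retained effects is the expected outcome whenever a false effect is retained.

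Our results have three limitations. First, the theorems concern global minimizers. Lemma 1 applies to local minimizers too, but we do not prove that a particular algorithm reaches a suitable one. Second, we assume bounded cluster sizes and a nonsingular covariance matrix for the true effects. Third, a factor $\sqrt{\log n}$ separates the two theorems when $q>n^{1/3}$, and we have no lower bound when $q>n/\log^2n$.

## Supplemental Material

Positive constants $c,C$ depend only on $K,K_0,R,\varepsilon$ and may change between lines. "With high probability" means with probability at least $1-\varepsilon/20$. We write $h=(\delta,\tau,\Delta)=\theta-\theta^*$ and $T=S^c$.

**Proof of Lemma 1:** Let $W=\hat\Psi-\hat\Psi_{\cdot S}\hat\Psi_{SS}^{-1}\hat\Psi_{S\cdot}$. This Schur complement is supported on $T\times T$, satisfies $0\preceq W\preceq\hat\Psi$, and has rank equal to $\operatorname{rank}\hat\Psi-|S|$. Suppose $W\ne0$. Then
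$$v=\sum_{k\in T:\,\hat\Psi_{kk}>0}W_{kk}\big/\sqrt{\hat\Psi_{kk}}>0.$$
Replacing $\hat\Psi$ by $\hat\Psi-tW$, $0\le t\le1$, keeps the parameter in $\Theta$. The right derivative of $F$ at $t=0$ is $-\langle H,W\rangle-\lambda_2v/(2\hat\sigma)$. Since $|W_{kl}|\le\sqrt{W_{kk}W_{ll}}$, the Cauchy–Schwarz inequality gives
$$|\langle H,W\rangle|\le\|H\|_\infty J_T(W)^2\le\|H\|_\infty J_T(\hat\Psi)\,v.$$
So the derivative is negative, a contradiction. ∎

**Preliminary bounds.** On the convex set $\Theta$, the means $X_i\beta$ are bounded and $R^{-1}I\preceq\Sigma_i\preceq KRI$. Hence the first three derivatives of $f_i$ with respect to $(X_i\beta,\Sigma_i)$ are bounded by $Cw_i$, where $w_i=1+\|Y_i\|^2$.

Put $\bar w=(n^{-1}\sum_iw_i^6)^{1/6}$ and $w_0=(E\bar w^6)^{1/6}\le C$. Both are at least one, so $|\bar w-w_0|\le|\bar w^6-w_0^6|$. The right side is a centered average of independent variables with bounded fourth moments. Therefore
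$$E|\bar w-w_0|^4\le Cn^{-2}.\tag{3}$$

Let $\mathcal E(\theta)=(E\mathcal L-\mathcal L)(\theta)-(E\mathcal L-\mathcal L)(\theta^*)$. The Kullback–Leibler divergence for subject $i$ is
$$\tfrac12\delta^TX_i^T\Sigma_i^{-1}X_i\delta+\tfrac12\sum_j(a_j-1-\log a_j),$$
where the $a_j$ are the eigenvalues of $\Sigma_i^{-1}\Sigma_i^*$. These lie in a fixed compact subset of $(0,\infty)$. Hence there is a constant $\kappa>0$ with
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge2\kappa\|h\|_n^2-\mathcal E(\theta)\quad\text{on }\Theta.\tag{4}$$

Write $\Sigma=\operatorname{diag}(\Sigma_i)$. The derivative of $\mathcal R$ in a direction $\dot\Sigma$ is $-(2n)^{-1}\operatorname{tr}(\Pi\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2})$, where $\Pi$ is an orthogonal projection of rank $p_0$. Thus on $\Theta$,
$$|\mathcal R(\theta)-\mathcal R(\theta^*)|\le C\frac{p_0}n\min(1,\|h\|_1),\qquad\|\nabla_\Psi\mathcal R\|_\infty\le C\frac{p_0}n.\tag{5}$$

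We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). It states that, of two almost surely bounded Gaussian processes with equal means, one whose increments have larger variances has a larger expected supremum. The next lemma is a form of the vector contraction principle; compare Maurer (2016).

**Lemma 2** *Let $\Theta'\subset\Theta$, and let $\psi\ge0$ be continuous and nonrandom. Let $\phi_i$ be bounded continuous vector functions with $\|h_i(\theta)-h_i(\theta')\|\le C\|\phi_i(\theta)-\phi_i(\theta')\|$ on $\Theta'$. Then*
$$E\sup_{\Theta'}(\mathcal E-\psi)\le E\sup_{\Theta'}\Big\{\frac{C'}n\sum_iw_i\langle\xi_i,\phi_i\rangle-\psi\Big\},$$
*where the $\xi_i$ are independent standard Gaussian vectors, independent of the data, and $C'$ does not depend on $\psi$.*

**Proof:** The term of $\mathcal E$ at $\theta^*$ has mean zero. Symmetrize with an independent sample, assigning $\psi/2$ to each sample. This bounds the left side by $E\sup(2n^{-1}\sum_ie_if_i-\psi)$, with independent random signs $e_i$. By Jensen's inequality we may replace $e_i$ by $\xi_i'/E|\xi_i'|$, with $\xi'_i$ standard normal. Finally, $|f_i(\theta)-f_i(\theta')|\le Cw_i\|\phi_i(\theta)-\phi_i(\theta')\|$, so Sudakov–Fernique applies conditionally on the data. ∎

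**Lemma 3** *With high probability, in Regime I,*
$$\mathcal E\le\kappa\|h\|_n^2+Cg\|\Delta\|_*+Cg^2\quad\text{on }\Theta.\tag{6}$$
*With high probability, in Regime II with $\gamma\le1$,*
$$\mathcal E\le C\gamma\{1+\|\beta\|_1+J(\Psi)\}\quad\text{on }\Theta,\tag{7}$$
$$\mathcal E\le C\gamma\|h\|_1+C\gamma^2\quad\text{on }\Theta\cap\{\|h\|_1\le n\}.\tag{8}$$

**Proof:** In each case we bound $E\sup(\mathcal E-\psi)$ by Lemma 2. We then apply Markov's inequality to $\sup(\mathcal E-\psi)+\psi(\theta^*)$, which is nonnegative.

*Proof of (6).* Take $\phi_i=h_i$ and write
$$n^{-1}\sum_iw_i\langle\xi_i,h_i\rangle=\zeta^T\delta+\zeta_0\tau+\langle\Gamma,\Delta\rangle,\tag{9}$$
with $\Gamma$ symmetric. By A1, $E(\|\zeta\|^2+\zeta_0^2)\le Cg^2$. Put $\Gamma_0=\|\Gamma\|_{op}+|\zeta_0|$. By A2, (9) is at most
$$C(\|\zeta\|+|\zeta_0|)\|h\|_n+C\Gamma_0\|\Delta\|_*.$$

Condition on the data. For a unit vector $x$, the variable $x^T\Gamma x$ is centered Gaussian. Its variance is $n^{-2}\sum_iw_i^2\|Z_ix\|^4\le C\bar w^2/n$, by Hölder's inequality and A3. A $1/4$-net of the sphere with at most $9^q$ points shows that the conditional mean of $\Gamma_0$ is at most $C\bar wg$. The Gaussian Poincaré inequality bounds its conditional variance by $C\bar w^2/n$. With (3), this gives $E(\Gamma_0-C_1g)_+^2\le C/n$ for some constant $C_1$.

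Take $\psi=\kappa\|h\|_n^2+C_2g\|\Delta\|_*$ with $C_2$ large. Since $\|\Delta\|_*\le K\sqrt q\|h\|_n$, the supremum on the right of Lemma 2 is at most
$$C\{\|\zeta\|^2+\zeta_0^2+q(\Gamma_0-C_1g)_+^2\}.$$
Its expectation is at most $Cg^2$.

*Proof of (8).* Let a vector $\zeta'$ have at most $(npq)^C$ coordinates, each of the form $n^{-1}\sum_iw_i\langle\xi_i,y_i\rangle$ with nonrandom $\|y_i\|\le C$. For a large constant $C_3$,
$$E(\|\zeta'\|_\infty-C_3\gamma)_+\le Cn^{-2}.\tag{10}$$
On $\{\bar w\le2w_0\}$ this follows from Gaussian tails and a union bound. On the complement, the conditional mean of $\|\zeta'\|_\infty$ is at most $C\bar w\le C|\bar w-w_0|^4$, and (3) applies.

Now (9) is at most $\|\zeta'\|_\infty\|h\|_1$ for such a vector. Take $\psi=C_4\gamma\|h\|_1$ with $C_4$ large. The expected supremum over $\|h\|_1\le n$ is then at most $C/n\le C\gamma^2$.

*Proof of (7).* Let $\phi_i$ have the coordinates
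$$\sigma^2,\qquad \sin(x_{ij}^T\beta/R),\qquad 1-\exp(-z^T\Psi z/2)\quad\text{for }z=z_{ij}+z_{il},\ j\le l.$$
On $\Theta$ we have $|x_{ij}^T\beta/R|\le1$ and $0\le z^T\Psi z\le4R$. By polarization, the hypothesis of Lemma 2 holds. Take $\psi=C_5\gamma\{\|\beta\|_1+J(\Psi)\}$ with $C_5$ large, and bound the suprema over $\sigma^2$, $\beta$ and $\Psi$ separately. The first has expectation at most $Cn^{-1/2}$.

For $a\sim N(0,\Psi)$,
$$1-\exp(-z^T\Psi z/2)=E_a(1-\cos z^Ta),\qquad J(\Psi)\ge E_a\|a\|_1.$$
An average is at most a supremum, so the supremum over $\Psi$ is at most
$$\sup_{a\in\mathbb R^q}\Big\{\frac{C'}n\sum_{i,z}w_i\xi_{iz}(1-\cos z^Ta)-C_5\gamma\|a\|_1\Big\}.$$
On $\|a\|_1\le n$, Sudakov–Fernique replaces $1-\cos z^Ta$ by $z^Ta$. Then (10) bounds the expected supremum by $C/n$.

On $\|a\|_1>n$, the expression is at most $(\Xi-\gamma n)_+\le\Xi^2/(\gamma n)$, where $\Xi=2C'n^{-1}\sum_{i,z} w_i|\xi_{iz}|$. This has expectation at most $C/(\gamma n)\le C\gamma$.

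The supremum over $\beta$ is bounded in the same way, with $\sin$ in place of $1-\cos$. ∎

**Proof of Theorem 1:** In Regime I, $\Theta$ is compact by A2. In both regimes, the triangle inequality for standard deviations gives
$$\sqrt{\Psi_{11}}\le(z_{ij}^T\Psi z_{ij})^{1/2}+K\sum_{k\ge2}\sqrt{\Psi_{kk}}.$$
Hence
$$J(\Psi)\le C\{1+P(\theta)\}\quad\text{on }\Theta.\tag{11}$$
As $\mathcal L+\mathcal R$ is bounded on $\Theta$, $F$ is coercive in Regime II. So a minimizer exists in both regimes.

Set $c_0=\alpha^3$, where $\alpha\in(0,1)$ will be small. No constant below depends on $\alpha$. Put $\omega=\lambda_2^{2/3}$ and $t=\alpha\omega/\sqrt s$. By A1, $s\sqrt\nu\le K$. The hypotheses therefore give
$$\omega\le\alpha^2\nu/s,\qquad J_T(\Psi^*)\le\alpha\sqrt\omega,\qquad \lambda_2/\sqrt\nu\le t,\qquad s\lambda_2\le Kt,\qquad\lambda_1\le K^2t.\tag{12}$$
In Regime I, $g\le t$. In Regime II, $\gamma\le\alpha\lambda_2\le C\alpha$, so we may assume $\gamma\le1$.

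We work on the event where Lemma 3 holds, $\bar w\le C$, and
$$\|\nabla_\Psi\mathcal L(\theta^*)\|_\infty\le C\sqrt{\log(2q)/n}.\tag{13}$$
Bound (13) holds with high probability by Bernstein's inequality, because each entry is an average of independent centered subexponential variables. The event does not depend on $S$, $\lambda_1$ or $\lambda_2$.

Let $\hat\theta$ be a minimizer, $h=\hat\theta-\theta^*$ and $\rho=\rho(h)$. Let $\mathcal A$ be the support of $\beta^*$, and define
$$U=\rho^2+\lambda_2J_T(\hat\Psi)+\lambda_1\|\hat\beta_{\mathcal A^c}\|_1,\qquad V=\sqrt s\,\rho+\|\Delta\|_*.$$

*Step 1: the nuclear norm.* Setting the $T\times T$ block of $\Delta$ to zero leaves a matrix of rank at most $2s$. Also $\operatorname{tr}\Psi^*_{TT}\le\omega$. Thus
$$\|\Delta\|_*\le K\sqrt{2s}\,\rho+\operatorname{tr}\hat\Psi_{TT}+\omega.$$
For $x\ge0$ we have $\omega x\le x^2+\omega^{3/2}\sqrt x$, as one sees by comparing $x$ with $\omega$. Therefore
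$$\omega\operatorname{tr}\hat\Psi_{TT}\le\sum_{k\in T}\hat\Psi_{kk}^2+\lambda_2J_T(\hat\Psi)\le2K^2\rho^2+2\omega^2+\lambda_2J_T(\hat\Psi).$$
It follows that
$$tV\le C\alpha(U+\omega^2).\tag{14}$$

*Step 2: the penalties.* For $k\in S$, $|\hat\Psi_{kk}^{1/2}-\Psi_{kk}^{*1/2}|\le|\Delta_{kk}|/\sqrt\nu$. Also $|1/\hat\sigma-1/\sigma^*|\le C|\tau|$. Hence
$$P(\hat\theta)-P(\theta^*)\ge R^{-1/2}J_T(\hat\Psi)-C\{J_T(\Psi^*)+\sqrt{s/\nu}\,\|\Delta\|_F+|\tau|\}.\tag{15}$$
Moreover, $\|\hat\beta\|_1-\|\beta^*\|_1\ge\|\hat\beta_{\mathcal A^c}\|_1-\sqrt{Ks}\,\|\delta\|$. By A2 and (12), the total penalty at $\hat\theta$ minus that at $\theta^*$ is at least
$$R^{-1/2}(U-\rho^2)-CtV-C\alpha\omega^2.\tag{16}$$

*Step 3: the likelihood.* We claim that
$$(\mathcal L+\mathcal R)(\hat\theta)-(\mathcal L+\mathcal R)(\theta^*)\ge\kappa\rho^2-CtV-C\alpha(U+\omega^2).\tag{17}$$
In Regime I this follows from (4)–(6), since $p_0/n\le Kg^2$, $g\le t$ and $t^2\le\alpha\omega^2$.

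In Regime II, the inequality $F(\hat\theta)\le F(\theta^*)$, with (4), (5), (7) and (11), gives
$$c\lambda_2\{\|\hat\beta\|_1+P(\hat\theta)\}\le C\lambda_2+C\alpha\lambda_2\{\|\hat\beta\|_1+P(\hat\theta)\}.$$
For small $\alpha$ we obtain $\|\hat\beta\|_1+J(\hat\Psi)\le C$. Since $\|\Psi\|_1\le J(\Psi)^2$ for $\Psi\succeq0$, also $\|h\|_1\le C$. This is at most $n$ for small $\alpha$, because $n^{-1/2}\le\gamma\le C\alpha$.

Now (8) applies, and $\rho^2\le\|h\|_n^2+C\gamma\|h\|_1$. So the left side of (17) is at least $2\kappa\rho^2-C\gamma\|h\|_1-C\gamma^2$.

The absolute entries of a matrix $\Psi\succeq0$ outside $S\times S$ sum to at most $2J(\Psi)J_T(\Psi)$. Hence
$$\|h\|_1\le C\{s\rho+\|\Delta\|_*+\|\hat\beta_{\mathcal A^c}\|_1+J_T(\hat\Psi)+J_T(\Psi^*)\}.$$
Multiplying by $\gamma\le\alpha\lambda_2$, and using (12) and $\lambda_2\le K\lambda_1$, proves (17).

*Step 4: the rank.* Add (16) and (17), and use (14) and $F(\hat\theta)\le F(\theta^*)$. This gives $cU\le C\alpha(U+\omega^2)$. For small $\alpha$ we get $U\le C\alpha\omega^2$, and so
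$$\rho\le C\sqrt\alpha\,\omega,\qquad J_T(\hat\Psi)\le C\alpha\sqrt\omega.\tag{18}$$
For small $\alpha$, it follows that $\hat\Psi_{kk}<\omega$ for $k\in T$, and that $\lambda_{\min}(\hat\Psi_{SS})\ge\omega/\alpha^2-K\rho>\omega$.

By (5), (13) and the bound on the second derivatives of $f_i$,
$$\|H\|_\infty\le Ct+\frac Cn\sum_iw_i\|h_i\|\le Ct+C\bar w\rho\le C\sqrt\alpha\,\omega.$$
Therefore $2\hat\sigma\|H\|_\infty J_T(\hat\Psi)\le C\alpha^{3/2}\lambda_2<\lambda_2$ for small $\alpha$. Lemma 1 gives $\operatorname{rank}\hat D=s$. ∎

**Proof of Proposition 1:** Let $M=Ez_{ij}z_{ij}^T=\operatorname{diag}(1,BB^T)$. Keeping the mean, one off-diagonal entry and one diagonal entry of $h_i$ gives
$$E\|h\|_n^2\ge c\|\delta\|^2+\operatorname{tr}(\Delta M\Delta M)+(\tau+\langle M,\Delta\rangle)^2.$$
So the inequalities in A2 hold with $(E\|h\|_n^2)^{1/2}$ in place of $\rho(h)$.

Each coefficient of the quadratic form $\|h\|_n^2$ is an average of bounded i.i.d. variables. Hoeffding's inequality and a union bound give $|\|h\|_n^2-E\|h\|_n^2|\le C\gamma\|h\|_1^2$ for all $h$, with probability at least $1-1/n$. This proves the first claim.

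Now let $q^3\le n$. The bounds above give $\|h_i\|^2\le Cq^2E\|h\|_n^2$ surely. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For $n$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $\Lambda$, it says that their average exceeds $I/2$ except with probability $de^{-n/(8\Lambda)}$. Taking $d,\Lambda\le Cq^2$ gives $\|h\|_n^2\ge\frac12E\|h\|_n^2$ for all $h$, with probability tending to one. This is A2 with $\eta=0$.

For a unit vector $x$, the variables $\|Z_ix\|$ are independent and uniformly subgaussian. They are therefore stochastically dominated by $C(1+|\xi_i|)$, with $\xi_i$ standard normal. Gaussian concentration for the $\ell_6$ norm gives $(\sum_i\|Z_ix\|^6)^{1/6}\le Cn^{1/6}$, except with probability $\exp(-4n^{1/3})$. The left side is a seminorm in $x$, so a $1/2$-net with at most $5^q$ points proves A3. ∎

**Proof of Theorem 2:** We construct a point that improves substantially on $\theta^*$, and then show that no point of low rank can match it. Probabilities include the design. Since $n\ge q\ge q_0$, we may assume that $n$ and $q$ are large.

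*Step 1: a random direction.* Put $r_i=Y_i-X_i\beta^*$ and
$$\Omega_i=\tfrac12\Sigma_i^{*-1}(r_ir_i^T-\Sigma_i^*)\Sigma_i^{*-1},\qquad o_i=(\Omega_i)_{12},$$
$$A_i=z_{i1}z_{i2}^T+z_{i2}z_{i1}^T,\qquad G=\frac1n\sum_io_iA_i.$$
The gradient of $f_i$ in $\Sigma_i$ at the truth is $-\Omega_i$. Given the design, the $\Omega_i$ are independent and centered with bounded moments. Also $\operatorname{Var}(o_i)\ge\frac14(\Sigma_i^{*-1})_{11}(\Sigma_i^{*-1})_{22}\ge c$.

We have $|o_i|\le C\chi_i$, where $\chi_i=1+r_i^T\Sigma_i^{*-1}r_i$ is independent of the design. Symmetrization and the contraction principle give $E\|G\|_{op}\le CE\|n^{-1}\sum_ie_i\chi_iA_i\|_{op}$, with random signs $e_i$. For unit $x$, the variables $e_ix^TA_ix$ are centered and uniformly subexponential. Bernstein's inequality given $\chi$, with a $1/4$-net, yields
$$E\|G\|_{op}\le\frac CnE\big(\sqrt q\,\|\chi\|+q\max_i\chi_i\big)\le C(g+g^2\log n)\le Cg.$$
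Fix $C_0$ such that $\|G\|_{op}\le C_0g$ with high probability.

*Step 2: the competing point.* Let $\bar q=\operatorname{tr}M$, which has order $q$, and let $t=\min\{1,1/(qg)\}$. For a small constant $a>0$, take
$$h=\big(0,\ -atC_0g\bar q,\ at(C_0gI+G)\big).$$
The last component is positive semidefinite. The changes in $\sigma^2$ and in each $z_{ij}^T\Psi z_{ij}$ are at most $Catgq\le Ca$. So $\theta^*+h\in\Theta$ for small $a$.

Put $Q_i=Z_iZ_i^T-\bar qI$ and $N_{il}=Z_iA_lZ_i^T$. The change in $\Sigma_i$ is
$$h_i=at\Big(C_0gQ_i+\frac1n\sum_lN_{il}\Big).$$
Independence of the entries of $u_{ij}$ gives $\operatorname{Var}\|z_{ij}\|^2\le C\|B^TB\|_F^2\le Cq$. Also $E(z_{i1}^Tz_{i2})^2=\operatorname{tr}M^2\le Cq$. Using these facts, and conditioning on $Z_i$ for the last bound, we get
$$E\|Q_i\|_F^2\le Cq,\qquad\|N_{ii}\|_F\le Cq^2,\qquad E\|N_{il}\|_F^2\le Cq^2\quad(i\ne l).\tag{19}$$

The linear term $n^{-1}\sum_i\langle\Omega_i,h_i\rangle$ equals $at$ times
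$$\frac1{n^2}\sum_io_i\langle\Omega_i,N_{ii}\rangle+\frac1{n^2}\sum_{i\ne l}o_l\langle\Omega_i,N_{il}\rangle+\frac{C_0g}n\sum_i\langle\Omega_i,Q_i\rangle.\tag{20}$$
We have $N_{ii}=(\bar qI+Q_i)O(\bar qI+Q_i)$, where $O$ has ones in positions $(1,2)$ and $(2,1)$ and zeros elsewhere. So the summands of the first sum are i.i.d., with mean at least $cq^2-Cq^{3/2}$ and variance at most $Cq^4$. By (19) and conditional centering, each of the other two terms has second moment at most $Cq^2/n^2$. For large $q_0$, Chebyshev's inequality shows that (20) is at least $cq^2/n=cqg^2$ with high probability.

For the quadratic term, separate $l=i$ from $l\ne i$ and use (19) and Markov's inequality. With high probability,
$$\frac1n\sum_iw_i\|h_i\|^2\le Ca^2t^2(qg^2+q^2g^4)\le Ca^2tqg^2,$$
because $t\le1$ and $tqg^2\le1$. Fix $a$ small. Taylor's theorem gives $\mathcal L(\theta^*+h)-\mathcal L(\theta^*)\le-ctqg^2$.

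By subadditivity of the square root, the penalty increases by at most $C\lambda_2q\sqrt{tg}$. The hypothesis on $\lambda_2$ says exactly that $\lambda_2\le c_1\sqrt t\,g^{3/2}$, so this is at most $Cc_1tqg^2$. By (5), $\mathcal R$ changes by at most $Cg^2$, while $tq=\min(q,1/g)$ is large. For small $c_1$ and large $q_0$,
$$\min_\Theta F-F(\theta^*)\le-ctqg^2=-c\min(qg^2,g).\tag{21}$$

*Step 3: part (a).* By Proposition 1 and Lemma 3, we may assume A2 with $\eta=0$, and (6). Let a minimizer have rank $r$, and now put $h=\hat\theta-\theta^*$. Use $\Psi_{kk}^{*1/2}-\hat\Psi_{kk}^{1/2}\le|\Delta_{kk}|^{1/2}$ on the nonzero rows of $\Psi^*$. This gives
$$F(\hat\theta)-F(\theta^*)\ge\kappa\rho^2-Cg\|\Delta\|_*-Cg^2-C\lambda_1\|\delta\|-C\lambda_2\big(\|\Delta\|_F^{1/2}+|\tau|\big).$$
Here $\|\Delta\|_*\le K\sqrt{r+K}\,\rho$, $\lambda_1\le g$ and $\lambda_2\le g^{3/2}$. Also $g^{3/2}\|\Delta\|_F^{1/2}\le g^2+g\|\Delta\|_F$. So the right side is at least $-C(r+1)g^2$. Comparison with (21) gives $r+1\ge cq$, which proves (a).

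*Step 4: part (b).* Let $r=\lfloor c_1/(g\log n)\rfloor-1$. There is nothing to prove if $r<0$. Otherwise condition on the design, and write each $\Psi$ of rank at most $r$ as $LL^T$ with $L\in\mathbb R^{q\times r}$.

The feasible triples $(\beta,\sigma^2,L)$ are bounded in the seminorm $\max_{i,j}(|x_{ij}^T\beta|+|\sigma^2|+\|L^Tz_{ij}\|)$. They therefore contain a $1/n$-net with at most $(Cn)^{p+1+qr}$ points. On these triples, $\mathcal L$ is $C\bar w$-Lipschitz in the same seminorm.

For fixed $\theta$, the likelihood ratio $\exp[n\{\mathcal L(\theta^*)-\mathcal L(\theta)\}]$ has mean one. By Markov's inequality and a union bound, with high probability every $\theta\in\Theta$ of rank at most $r$ satisfies
$$\mathcal L(\theta^*)-\mathcal L(\theta)\le C(r+1)g^2\log n\le Cc_1g.$$
The penalty at $\theta^*$ is at most $Cc_1g$. Hence $F(\theta)-F(\theta^*)\ge-Cc_1g-Cg^2$ for all such $\theta$. For small $c_1$ and large $q_0$, (21) shows that none of them is a minimizer. ∎

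**Proof of Proposition 2:** Theorem 1 applies for every $\varepsilon$ once $n$ is large. So with probability tending to one, $\hat S=S$ and $\hat\Psi_{TT}=\hat\Psi_{TS}\hat\Psi_{SS}^{-1}\hat\Psi_{ST}$.

Allow constants to depend on $p$, $q$ and $\nu$. Inequalities (4)–(6) and (15) give $\kappa\rho^2\le C(g+\lambda_1+\lambda_2)\rho+Cg^2$ with high probability. Hence $\hat\vartheta-\vartheta^*=O_p(n^{-1/2})$.

A fixed neighborhood of $\vartheta^*$ maps smoothly into $\Theta$. There $\sqrt{\Psi_{kk}}=\|\Psi_{SS}^{-1/2}\Psi_{Sk}\|$ for every $k$, so $P$ is Lipschitz in $\vartheta$. By (5), Taylor's theorem and $\sqrt n(\lambda_1+\lambda_2)\to0$,
$$n\{F(\vartheta^*+v/\sqrt n)-F(\vartheta^*)\}=-v^T\zeta_n+\tfrac12v^TI_nv+o_p(1)$$
uniformly for bounded $v$, where $\zeta_n$ is the normalized score.

By A1 and A2, the eigenvalues of $I_n$ are bounded away from zero and infinity. Lyapunov's theorem gives $I_n^{-1/2}\zeta_n\xrightarrow{d}N(0,I)$. Tightness and minimality give $\sqrt n(\hat\vartheta-\vartheta^*)=I_n^{-1}\zeta_n+o_p(1)$, which proves the limit law. That law implies $\Pr(\hat\Psi_{k1}=0)\to0$ for $k\in T$, and hence $\Pr(\hat D_{kk}=0)\to0$. ∎

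**Proof of Proposition 3:** The first claim follows from Proposition 1 and Theorem 1. For the second we adapt a symmetry argument used for the lasso by Wainwright (2009).

Choose a minimizer $\tilde\theta$ of $F$ over $\Theta\cap\{\Psi_{44}=0\}$ as a measurable function of the responses and the signs $u_1,u_2$. These data are independent of the signs $u_3$. If $\hat D_{44}=0$, then $\tilde\theta$ is also a global minimizer. By (18), it is then within $o(1)$ of $\theta^*$, outside an event of probability $o(1)$.

Write $\tilde\Psi=LL^T$, with rows $L_k$, so that $L_4=0$. Put
$$y=L_2/\|L_2\|+L_3/\|L_3\|,\qquad d=(0,-\tfrac23,-\tfrac23,1)^T,$$
with $y=0$ if a denominator vanishes. Replace $L$ by $L+t\,dy$, where $y$ is a row vector. When $\tilde\theta$ is near $\theta^*$, this is feasible for small $t\ge0$, and $\|y\|$ is near $\sqrt3$. The right derivative of $P$ at $t=0$ is then
$$\tilde\sigma^{-1}\big(\|y\|-\tfrac23\|y\|^2\big)<0.$$
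So $\tilde\theta$ can be a global minimizer only if the derivative of $\mathcal L+\mathcal R$ is positive.

Now $z^Td=u_3/3$, and $Z_iL$ does not involve $u_3$. Hence that derivative is linear in the signs $u_3$, with coefficients independent of them. It is positive with probability at most $1/2$. ∎
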